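# Loading Any Threshold Net Reduces to Loading One Noisy Neuron in the Real Number Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang classified two loading problems in the Blum-Shub-Smale model, those for a single neuron and for nets that mix linear sum and threshold units. For nets of threshold units alone, only a lower bound was given. We ask how small such a net can be, and how inexactly it may be loaded, before the problem becomes easier. First, we show that loading threshold nets is complete for digital nondeterminism with determinant-like tests. Second, we show that the net with three nodes is already complete. Finally, for fixed $\varepsilon$ and $L$, we show that it is just as hard to distinguish tasks that one neuron fits with accuracy $1-\varepsilon$ from tasks that no function of $L$ neurons fits with accuracy above $1/2+\varepsilon$. All reductions are polynomial-time Turing reductions with unit-cost arithmetic on arbitrary real data.

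## 1 Introduction

In the bit model, Judd [13] showed that loading a neural net is *NP*-complete. Blum and Rivest [5] obtained this for three threshold units, and Megiddo [18] for separation by two hyperplanes. One neuron suffices if the data are noisy: it is *NP*-hard to tell accuracy $1-\varepsilon$ from accuracy $1/2+\varepsilon$ [8, 12], even if the learner may use any function of a fixed number of neurons [11]. Hence the loading of any threshold net reduces to each of these small problems. The reduction goes through Cook's theorem, which reads the digits of the data.

That route is not available in the real number model of Blum, Shub and Smale [6], where the running time may depend only on the number of inputs. Zhang [20] gave three results on loading in this model. A single neuron is equivalent to linear programming. Threshold nets with three layers are at least as hard as the real traveling salesman problem (*TSP*). Nets of linear sum and threshold units are *NP*-complete over the reals.

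The first and third results have since been developed. A polynomial algorithm for real linear programming was announced by OpenAI in 2026 and improved in [16]. Training without fixed weights was proved $\exists\mathbb R$-complete in [1]. We know of no progress on the second result. Real *TSP* can be solved in polynomial time with a Boolean *NP* oracle [9], so its reduction to loading does not tell us whether large threshold nets are harder than small ones. The real PCP theorem of Baartse and Meer [2] does not settle the approximate case either, since its constraints multiply unknown reals together.

We prove that neither size nor exactness matters. Exact loading of arbitrary threshold nets, with fixed real weights allowed, is polynomially equivalent to loading three nodes, and to the gap problem for one noisy neuron (Theorem 13).

There are two difficulties. The first is that loadability depends on the signs of exponentially many minors, whose nonzero values may be arbitrarily small. We express their magnitudes through a short list of "seed" minors. Seeds, a polynomial bound on their number, and their treatment by lattice methods appear in the *minor calibration* of the OpenAI algorithm, as described in [16]. There one calibrates the minors that an algorithm encounters. Here all minors must be calibrated, using an oracle that only compares magnitudes roughly. We do not use the linear programming algorithm itself.

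The second difficulty is to create a gap while the witness contains unbounded real numbers. We deduce low rank from sparsity, as in the PCP-free reductions of [4], and then use a flat extension argument (cf. [14]). The final passage from equations to examples follows the idea of [8, 12].

## 2 The Loading Problems in the Real Number Model

Our machines have the constants 0 and 1 and perform arithmetic and comparisons at unit cost. A problem *reduces* to another if it can be solved in polynomial time with an oracle for the other. An oracle for a gap problem may answer arbitrarily on instances that are neither Yes nor No. Logarithms have base 2, and $\|\cdot\|$ is the maximum norm.

A *threshold unit*, or *neuron*, outputs 1 if $w\cdot x+\theta\ge0$ and 0 otherwise. A *threshold net* is a feedforward net of such units, in which some weights and biases may be fixed to given reals. A *task* is a list of items $(\sigma,\rho)$, possibly with repetitions. The stimulus $\sigma$ is a real vector and the response $\rho$ is a Boolean vector. Following [20], *loading problem 1* is:

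**Instance:** A threshold net and a task.

**Question:** Can the free weights and biases be chosen so that the net maps every stimulus to its response?

*Loading problem 2* asks in addition for such a choice when one exists.

The *3-Node* problem is loading problem 1 for the following net without fixed weights. Two hidden units read all the inputs, and one output unit reads the two hidden units. The number of inputs is part of the instance.

For constants $0<\varepsilon<1/4$ and $L\ge1$, the *Noisy Neuron* problem is:

**Instance:** A task with one-bit responses.

**Yes:** Some neuron is correct on at least a fraction $1-\varepsilon$ of the items.

**No:** Every Boolean function of $L$ neurons is correct on at most a fraction $1/2+\varepsilon$.

We use two auxiliary problems. The first is linear satisfiability, or *LinSAT*:

**Instance:** A real matrix $B$ and a Boolean circuit $\psi$.

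**Question:** Is there a real vector $x$ such that $\psi$ accepts the vector of signs $(-,0,+)$ of $Bx$?

Constant terms can be represented by an extra positive variable, and Boolean unknowns by the signs of extra variables. So *LinSAT* covers every Boolean combination of linear equations and inequalities with real coefficients. In particular it covers *TSP*, mixed 0-1 programming and linear complementarity.

The second is *Sparse Fit*. Given a 3-CNF formula $\varphi(y_1,\dots,y_k)$, call $z\in\mathbb R^k$ *admissible* if there is a satisfying assignment $y$ with $z_i=0$ whenever $y_i=0$.

**Instance:** A formula $\varphi$, a real matrix $A$ with $k$ columns, and a real vector $b$. Let $N\ge3$ be the total number of variables, clauses and rows.

**Yes:** Some admissible $z$ has $\|Az-b\|\le N^{-\log N}$.

**No:** Every admissible $z$ has $\|Az-b\|>1$.

A *program* is an acyclic graph with a source and a sink. Each edge carries a real weight and a *switch*, which is a Boolean circuit in a string $y$. The value $g(y)$ is the sum, over source-sink paths with all switches on, of the product of the weights. Parallel and series connection give sums and products of programs. The determinant of a matrix is the path sum of an efficiently constructible graph labeled by matrix entries and constants [17]. So a determinant of programs is a program of polynomial size.

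A problem belongs to $DNP_{\det}$ if each instance can be converted in polynomial time into programs $g_1,\dots,g_m$ and a circuit $\chi$, so that the answer is yes exactly when
$$\exists y\quad \chi\big(y,\operatorname{sign}g_1(y),\dots,\operatorname{sign}g_m(y)\big)=1.$$
This is digital nondeterminism in the sense of Cucker and Matamala [7], with a restriction on the tests.

## 3 Complexity of Loading Threshold Nets

### 3.1 Threshold Nets and LinSAT

A nonzero vector of a subspace $U\subseteq\mathbb R^m$ is *elementary* if its support is minimal. Every $u\in U$ is a sum of at most $m$ elementary vectors that *conform* to $u$, meaning that their nonzero entries have the signs of the corresponding entries of $u$ [19].

**LEMMA 1.** Loading problems 1 and 2 and *Noisy Neuron* reduce to *LinSAT*.

*Proof:* Take the free weights and biases as real unknowns, and the output of each unit on each item as a Boolean unknown. The product of a weight $w$ and a bit is a new unknown, required to equal $w$ or 0 according to the bit. Each unit then imposes one linear inequality per item, with direction determined by its output bit. This handles loading problem 1. For *Noisy Neuron*, the circuit counts the items on which one neuron is correct.

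For loading problem 2 we must find a solution of *LinSAT*. Let $U$ be the column space of $B$. Using the oracle, fix an accepted sign vector of $U$ one coordinate at a time. For each $i$ in its support, consider the conforming vectors of $U$ whose $i$th entry is nonzero, and force further entries to zero as long as the oracle permits. By the decomposition above, the remaining support belongs to an elementary vector, which Gaussian elimination finds. The sum of these conforming vectors has the required signs, and we solve for $x$. □

Let $n$ bound the size of a *LinSAT* instance. We may assume that $n$ exceeds any fixed constant. After deleting columns, we may also assume that $B$ has full column rank $d\ge1$. For a set $S$ of $d$ rows, encoded by $n$ bits, let $\Delta_S$ be the corresponding minor.

**LEMMA 2.** One can construct in polynomial time a circuit whose input string includes polynomially many claims of the form "$\Delta_S$ has sign $s$", with the following property. The instance is satisfiable if and only if the circuit accepts a string whose claims are all true.

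*Proof:* For a set $T$ of $d-1$ rows, let the $i$th entry of $u_T$ be the determinant of the rows $T$ followed by row $i$. This entry is 0 or $\pm\Delta_{T\cup\{i\}}$. Each $u_T$ lies in $U$, and each elementary vector is a multiple of some $u_T$.

The string lists at most $n$ vectors $\pm u_T$ and claims the signs of the minors in them. The circuit checks that no two listed vectors have opposite signs in a coordinate, and that $\psi$ accepts the sign vector of their sum. □

**THEOREM 3.** *LinSAT* is complete for $DNP_{\det}$.

*Proof:* Membership follows from Lemma 2, because $\Delta_S$ is a program in $S$. For hardness, introduce an unknown for each node and edge of each program. The source equals 1. An edge equals its tail if its switch is on, and 0 otherwise. Every other node equals the weighted sum of its incoming edges. Apply $\chi$ to $y$ and the signs of the sinks. □

### 3.2 LinSAT and Sparse Fit

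We first describe the questions that a *Sparse Fit* oracle can answer.

**LEMMA 4.** Let a circuit $\chi$ and pairs of programs $(g_l,h_l)$ have total size bounded by a fixed polynomial in $n$, with $n$ sufficiently large. One query to *Sparse Fit* gives an answer that is

- yes, if some $y$ accepted by $\chi$ has $|g_l(y)|<2^{-n}|h_l(y)|$ for all $l$;
- no, if no $y$ accepted by $\chi$ has $|g_l(y)|<|h_l(y)|$ for all $l$.

*Proof:* Introduce an unknown $z_v$ for each node. The sources of $g_l$ and $h_l$ share one unknown $\xi_l$. Each edge $e=(u,v)$, of weight $c_e$, has two unknowns $z_e^1$ and $z_e^0$.

The formula $\varphi$ encodes $\chi$ and all switches, using auxiliary Boolean variables. It allows $z_e^1\ne0$ only when the switch is on, and $z_e^0\ne0$ only when it is off. Node unknowns are unrestricted. Boolean variables with no associated real unknown receive zero columns of $A$. For all edges and all nodes other than sources, consider the equations
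$$z_e^1+z_e^0=z_u,\qquad z_v=\sum_{e\text{ into }v}c_ez_e^1 .$$

Let $P$ be the number of nodes, $W=1+\sum|c_e|$ and $K=8(2W)^P$. Suppose an admissible $z$ satisfies these equations within $1/K$. By induction, the error at the $j$th node in topological order is at most $(2W)^j/K$, whatever the values $\xi_l$. So the sinks are within $1/8$ of $g_l(y)\xi_l$ and $h_l(y)\xi_l$.

The rows of $Az-b$ are these equations multiplied by $K$, together with $4z_{\mathrm{sink}(g_l)}$ and $4(z_{\mathrm{sink}(h_l)}-1)$. If an admissible $z$ has $\|Az-b\|\le1$, then $|g_l(y)\xi_l|\le3/8$ and $|h_l(y)\xi_l|\ge5/8$ for all $l$. This proves the second case. In the first case, $\xi_l=1/h_l(y)$ gives a residual of at most $2^{2-n}\le N^{-\log N}$. □

Taking $A=0$ and $b=0$, the oracle also answers Boolean *NP* questions.

**LEMMA 5.** Let $R=n^3$, and let $\lambda_1,\dots,\lambda_R$ be logarithms of absolute values of nonzero minors $\Delta_S$. Then some $\lambda_j$ is within $R$ of a combination of $\lambda_1,\dots,\lambda_{j-1}$ with coefficients in $\{-1,0,1\}$.

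*Proof:* Regard the minors as integer polynomials in at most $n^2$ variables. Their $2^R$ subproducts have degree at most $n^4$ and coefficients bounded by $2^{n^5}$. The sum of a subfamily of these subproducts can therefore take at most
$$2^{(n^3+n^5+2)(n^4+1)^{n^2}}<2^{2^R}$$
values as a polynomial. Two subfamilies have the same sum, which gives a nontrivial identity among the subproducts with coefficients $0,\pm1$.

Evaluate this identity at $B$. All its terms are nonzero, and the largest is at most $2^R$ times the second largest in absolute value. So two distinct subset sums of the $\lambda_i$ differ by at most $R$. Take for $j$ the largest index lying in exactly one of the two subsets. □

Given positive reals $s_0,\dots,s_r$, called *seeds*, put $\lambda_i=\log s_i$ and
$$\Gamma_h=\{e\cdot\lambda:\ e\in\mathbb Z^{r+1},\ \|e\|\le h\}.$$
We never compute logarithms. A point $e\cdot\lambda$ is represented by $e$, and its sign is found by comparing $\prod s_i^{e_i}$ with 1, using repeated squaring. This product is also a program in the binary digits of $e$.

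We want the oracle to search for a minor whose logarithm is far from $\Gamma_1$. Being far is a universal statement, so it needs a certificate.

**LEMMA 6.** Put $C=2^{r+2}$, $J=r+3$ and $H=3^{J+1}C$. In polynomial time with a Boolean *NP* oracle, one can construct a circuit that recognizes descriptions of certain open intervals, called *certified*, and outputs their endpoints. These endpoints lie in $\Gamma_H\cup\{\pm\infty\}$, and:

(i) No certified interval meets $\Gamma_1$.

(ii) A real $v$ at distance $\rho>0$ from $\Gamma_H$ lies in a certified interval, at distance at least $\rho/4$ from both endpoints.

*Proof:* We first find an integer vector $a$ of polynomial bit length such that
$$\operatorname{sign}(e\cdot a)=\operatorname{sign}(e\cdot\lambda)\quad\text{for all integer }e\text{ with }\|e\|\le4CH. \tag{1}$$
This is the construction of Frank and Tardos [10]. We recall it to show that comparisons suffice.

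For rationals $x_1,\dots,x_p$ and $0<\eta<1$, the algorithm of [15] finds in polynomial time integers $q,u_i$ with $|qx_i-u_i|\le\eta$ and $1\le q\le2^{p(p+1)/4}\eta^{-p}$. Given $w\ne0$, obtain polynomially many digits of $w/\|w\|$ by binary search and apply this algorithm. We get
$$w'=qw-\|w\|u,\qquad \|w'\|<\frac{\|w\|}{4CH(r+1)}.$$
The support of $w'$ is smaller than that of $w$. For $e$ as in (1), the sign of $e\cdot w$ is that of $e\cdot u$ if this is nonzero, and that of $e\cdot w'$ otherwise. So we solve the problem for $w'$ and add a large multiple of $u$. Starting from $w=\lambda$, every quantity compared is an integer combination of the $\lambda_i$ with coefficients of polynomial length.

Put $h_j=3^jC$ for $0\le j\le J$. We certify two kinds of intervals.

*First kind.* A *gap* of $\Gamma_{2h_j}$ is a component of its complement. A gap lies on one side of 0. Call it *wide* if the absolute values $d_1<d_2\le\infty$ of its endpoints satisfy $3d_2>5d_1$. By (1), replacing $\lambda$ by $a$ preserves gaps and their wideness. After this replacement, every wide gap contains one of polynomially many numbers $\pm(3/2)^i$ with $i\ge-1$. Binary search with the *NP* oracle therefore lists all wide gaps.

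We certify $p+I$ whenever $j<J$, $p\in\Gamma_{h_j}$ and $I$ is a wide gap of $\Gamma_{2h_j}$. Such an interval misses $\Gamma_1$, because $\Gamma_1-p\subseteq\Gamma_{2h_j}$.

*Second kind.* Let $\|e\|,\|e'\|\le H$ and $\ell=(e'-e)\cdot a>0$. Consider the lattice of vectors $(f,\,f\cdot a/\ell)$ with $f\in\mathbb Z^{r+1}$, and the target $(0,\,e\cdot a/\ell)$. Babai's polynomial algorithm [3] returns a lattice point whose Euclidean distance from the target is at most $2^{(r+1)/2}$ times the minimum. We certify $(e\cdot\lambda,\,e'\cdot\lambda)$ if the returned distance exceeds $C$.

If this interval meets $\Gamma_1$, then by (1) the minimum is at most $\sqrt{r+2}$, and the test fails. This proves (i). Conversely, if the test fails, the returned $f$ satisfies $\|f\|\le C$ and, by (1),
$$|(f-e)\cdot\lambda|\le C\,(e'-e)\cdot\lambda. \tag{2}$$

To prove (ii), let $p_j$ be a point of $\Gamma_{h_j}$ nearest to $v$, at distance $\rho_j\ge\rho$. Suppose that $\rho_{j+1}>\rho_j/4$ for some $j<J$. Since $p_j+\Gamma_{2h_j}\subseteq\Gamma_{h_{j+1}}$, the number $v-p_j$ is farther than $\rho_j/4$ from $\Gamma_{2h_j}$. Its absolute value is $\rho_j$, so its gap $I$ is wide. Then $p_j+I$ is the required interval.

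Otherwise $\rho_{j+1}\le\rho_j/4$ for all $j<J$. The number $\delta=|p_J-p_{J-1}|$ lies between $\frac34\rho_{J-1}$ and $\frac54\rho_{J-1}$. The interval $(p_J-\delta,\,p_J+\delta)$ has endpoints in $\Gamma_H$ and contains $v$ at distance at least $\rho_{J-1}/2$ from them. If it failed the test, (2) would give a point of $\Gamma_C$ whose distance from $v$ is at most
$$3C\delta<4C\cdot4^{-(J-1)}\rho_0\le\rho_0 .$$
This contradicts the definition of $\rho_0$. □

**THEOREM 7.** *LinSAT* reduces to *Sparse Fit*.

*Proof:* Start with the single seed $s_0=2$, and put $G=R+n(n+1)$. Apply Lemma 6 to the current seeds. Say that $S$ has *depth above* $\mu$ if $\Delta_S\ne0$ and
$$v_-+\mu<\log|\Delta_S|<v_+-\mu$$
for some certified interval $(v_-,v_+)$. Apply Lemma 4 to the two pairs
$$\big(2^{\mu+v_-},\ \Delta_S\big),\qquad\big(2^{\mu-v_+}\Delta_S,\ 1\big),$$
where $2^{-\infty}=0$ and the string $y$ describes $S$ and the interval. The answer is yes if some $S$ has depth above $\mu+n$, and no if none has depth above $\mu$. We may also prescribe bits of $S$.

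Ask first with $\mu=G-n$, and suppose the answer is yes. Then some $S$ has depth above $\mu$. Lower $\mu$ by $n$ and ask again with the next bit of $S$ set to 0. Keep this value if the answer is yes, and set the bit to 1 otherwise. In either case some $S$ with the prescribed bits has depth above the new $\mu$.

After $n$ steps we have a set $S$ of depth above $R$. By Lemma 6(i), $\log|\Delta_S|$ is farther than $R$ from $\Gamma_1$. Add $|\Delta_S|$ to the seeds and start again. By Lemma 5, this happens fewer than $R$ times.

So the first question is eventually answered no. Then no $S$ has depth above $G$. By Lemma 6(ii), every nonzero minor has the form
$$\Delta_S=c\prod_i s_i^{e_i},\qquad \|e\|\le H,\quad 2^{-4G}\le|c|\le2^{4G}. \tag{3}$$
In particular, its absolute value is at least the computable number $\eta=2^{-4G}\prod_i\min(s_i,1/s_i)^H$.

We now apply Lemma 4 to the circuit of Lemma 2, with one pair for each claim. The switches select the form of the pair according to the claim.

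- For a claim $\Delta_S=0$, use the pair $(\Delta_S,\eta)$.
- For a claim of a nonzero sign, the string also supplies a vector $e$ with $\|e\|\le H$ and a number $\tilde c$ of the claimed sign. This number is a multiple of $2^{-4G-n-3}$ with $|\tilde c|\le2^{4G}$. With $h=\tilde c\prod s_i^{e_i}$, use the pair $(2(\Delta_S-h),\,h)$.

In both cases the inequality $|g_l|<|h_l|$ implies the claim. Conversely, a true claim can be made to satisfy $|g_l|<2^{-n}|h_l|$, by rounding $c$ in (3) when the minor is nonzero. Hence this last query decides the instance. □

### 3.3 Three Nodes and Sparse Fit

A *paired system* has two unknown vectors $w,w'$ of the same dimension. Its constraints have the three forms
$$a\cdot w<0,\qquad a\cdot w'<0,\qquad (a\cdot w<0\ \text{ or }\ a'\cdot w'<0),$$
where $a,a'$ are given real vectors.

**LEMMA 8.** Solvability of paired systems reduces to *3-Node*.

*Proof:* Give each disjunction a new coordinate $u$, and replace it by
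$$a\cdot w<w_u,\qquad a'\cdot w'<w'_u,\qquad (w_u<0\ \text{ or }\ w'_u<0).$$
Add a coordinate 0, and a coordinate $v$ for each constraint that is not a disjunction. Write $e_i$ for the unit vectors. The task is as follows.

| Origin of the items | Response 0 | Response 1 |
|---|---|---|
| always present | $e_0,\ -e_0$ | $0$ |
| $w_u<0$ or $w'_u<0$ | $e_u$ | |
| $a\cdot w<0$ | $e_v$ | $e_v-a,\ e_v-e_0$ |
| $a\cdot w'<0$ | $e_v$ | $e_v-a,\ e_v+e_0$ |

Given a solution, take $w,w'$ as the hidden weights, with zero biases, and let the output unit compute AND. Put $w_0=-1$ and $w'_0=1$. In the third row put $w_v=\max(a\cdot w,-1)$ and $w'_v=\max(a\cdot w',1)$. In the fourth row exchange the roles of $w$ and $w'$. This loads the task.

Conversely, suppose the task is loaded. The first row shows that the set of stimuli mapped to 0 is not convex. So the output unit is not a constant, a literal or a disjunction of two literals. It is therefore a conjunction of two literals. Since the task is finite, there are inequalities $w\cdot\sigma+\theta\ge0$ and $w'\cdot\sigma+\theta'\ge0$ that hold together exactly on the items with response 1.

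The zero stimulus gives $\theta,\theta'\ge0$, so $e_0$ and $-e_0$ cannot violate the same inequality. Name the inequalities so that $w_0+\theta<0$ and $-w'_0+\theta'<0$. The item $e_u$ gives $w_u<0$ or $w'_u<0$.

In the third row, the item $e_v-e_0$ gives $w'_v\ge w'_0-\theta'>0$. So $e_v$ must violate the first inequality, and the item $e_v-a$ gives $a\cdot w\le w_v+\theta<0$. The fourth row is symmetric. □

**THEOREM 9.** *Sparse Fit* reduces to *3-Node*.

*Proof:* We use coordinates $t,z_i,x_i$ of $w$ and coordinates $q_i$ of $w'$. Give the literals $y_i$ and $\neg y_i$ the values $x_i$ and $t-x_i$. Require $t>0$ and $\|Az-bt\|<t/2$, and require the values in each clause to sum to more than $t/2$. With $K=1+2\sum|A_{ji}|$, require also, for each $i$ and both signs,
$$(q_i>0\text{ or }x_i<t/6),\qquad(q_i<0\text{ or }t-x_i<t/6),\qquad(q_i>0\text{ or }\pm Kz_i<t).$$
This is a paired system. A Yes instance gives a solution with $t=1$, $x_i=y_i$ and $q_i=2y_i-1$.

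Given any solution, put $y_i=1$ exactly when $q_i>0$. False literals have values below $t/6$, so $y$ satisfies $\varphi$. Set $z_i$ to zero whenever $y_i=0$. This changes $Az$ by less than $t/2$, so $z/t$ becomes admissible with residual below 1. Hence the instance is not a No instance. Now apply Lemma 8. □

### 3.4 Single Neuron and Sparse Fit

Fix a positive rational $\delta\le\varepsilon/L$, and put $c=\lceil4/\delta^2\rceil$. Polynomial bounds in this section may depend on $c$. Let $(\varphi,A,b)$ be an instance with $k$ variables.

For $1\le i\le k$ put $m_i=\sum_{j=1}^c i^j(ck^c+1)^j$, and let $M=m_k$. A sum of $c$ of these numbers, with repetition allowed, determines the first $c$ power sums of the indices, and hence their multiset. Choose a prime $q$ with $2c^2M<q\le4c^2M$. For $0\le\alpha<q$ define
$$\ell_\alpha(y)=\sum_i(\alpha^{m_i}\bmod q)\,y_i .$$
On Boolean vectors this form takes values in $\{0,\dots,kq\}$.

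**LEMMA 10.** Let $T$ contain more than $q/2$ values of $\alpha$. The powers $\ell_\alpha^c$ with $\alpha\in T$ span the homogeneous polynomials of degree $c$. Moreover, any $c+1$ distinct Boolean vectors receive distinct values under some $\ell_\alpha$ with $\alpha\in T$.

*Proof:* Form the matrix of coefficients of the $\ell_\alpha^c$, with the multinomial factors removed. Modulo $q$, its columns are the functions $\alpha\mapsto\alpha^m$ for distinct exponents $m\le cM<|T|$. They are independent modulo $q$, and hence over the reals.

Two distinct Boolean vectors collide for at most $M$ values of $\alpha$, since each such value is a root of a nonzero polynomial of degree at most $M$ modulo $q$. The second statement follows from $\binom{c+1}2M<|T|$. □

Let $P_j$ be the space of real polynomials in $y_1,\dots,y_k$ of degree at most $j$. Our unknowns are linear maps
$$\Lambda,\ \Lambda_{\alpha,j}:P_{2c+3}\to\mathbb R^{1+k}\qquad(0\le\alpha<q,\ \ 0\le j\le kq),$$
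given by their values on monomials. The coordinates of $\mathbb R^{1+k}$ are numbered from 0. We call the maps $\Lambda_{\alpha,j}$ *blocks*. Impose the following equations whenever the argument lies in $P_{2c+3}$:
$$\sum_j\Lambda_{\alpha,j}=\Lambda,\qquad \Lambda_{\alpha,j}\big((\ell_\alpha-j)p\big)=0, \tag{4}$$
$$\Lambda(fp)=0,\qquad \Lambda\big((1-y_i)p\big)_i=0. \tag{5}$$
Here $f$ ranges over the polynomials $y_i^2-y_i$ and, for each clause, the product of its negated literals.

Let $\Omega$ be the space of solutions. It is defined by a homogeneous integer system of polynomial bit length. For $\omega\in\Omega$ put $t(\omega)=\Lambda(1)_0$, and let $r(\omega)$ be the list of residuals
$$A\,\Lambda(\mu)_{1,\dots,k}-b\,\Lambda(\mu)_0$$
over all monomials $\mu$ of degree at most $c$.

An admissible $z$ with assignment $y$ gives an *intended* solution. In it, $\Lambda(p)=p(y)(1,z)$, and $\Lambda_{\alpha,j}$ equals $\Lambda$ if $j=\ell_\alpha(y)$ and 0 otherwise. This solution has $q$ nonzero blocks, $t=1$ and $\|r\|=\|Az-b\|$.

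**LEMMA 11.** One can compute in polynomial time a number $K>0$ with the following property. If the instance is a No instance, $\tau\ge0$, and at most $cq/2$ blocks of $\omega\in\Omega$ have norm above $\tau$, then
$$|t(\omega)|\le c2^c\|r(\omega)\|+K\tau .$$

*Proof:* First let $\tau=0$. More than $q/2$ values of $\alpha$ have at most $c$ nonzero blocks. For each of them choose a monic polynomial $Q_\alpha$ of degree $c$ that vanishes at the indices $j$ of these blocks. By (4),
$$\Lambda\big(Q_\alpha(\ell_\alpha)p\big)=0\qquad(p\in P_{c+3}). \tag{6}$$
By Lemma 10, each monomial $\mu$ of degree $c$ therefore has a replacement $\mu'\in P_{c-1}$ with
$$\Lambda\big((\mu-\mu')p\big)=0\qquad(p\in P_{c+3}). \tag{7}$$

Define
$$I=\{f\in P_{c+3}:\ \Lambda(fp)=0\text{ for all }p\in P_{c-1}\},\qquad V=P_{c+3}/I .$$
By (7), each $f\in I$ satisfies $\Lambda(fp)=0$ for all $p\in P_c$. So $y_if\in I$ whenever $f\in I\cap P_{c+2}$. Again by (7), $(\mu-\mu')P_3\subseteq I$, so $P_{c-1}$ spans $V$. It follows that multiplication by the $y_i$ defines commuting operators $X_i$ on $V$, with $[p]=p(X)[1]$ for $p\in P_{c+3}$.

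By (5), the $X_i$ are idempotent and annihilate the clause polynomials. Hence $[1]$ is a sum of nonzero joint eigenvectors, whose distinct eigenvalue vectors form a set $Y$ of satisfying assignments. The set $Y$ may be empty. Since $\Lambda$ vanishes on $I$, there are vectors $(t^y,z^y)$ with
$$\Lambda(p)=\sum_{y\in Y}p(y)\,(t^y,z^y)\qquad(p\in P_{c+3}).$$
By (6), $Q_\alpha(\ell_\alpha)\in I$. So each of our forms $\ell_\alpha$ takes at most $c$ values on $Y$, and Lemma 10 gives $|Y|\le c$.

For $y\in Y$, choose a product $p_y$ of at most $c-1$ literals that equals 1 at $y$ and 0 on the rest of $Y$. Then $\Lambda(p_y)=(t^y,z^y)$. The second equation of (5), applied to $p_y$, shows that $z^y$ is admissible. So are its scalar multiples. As the instance is a No instance,
$$|t^y|\le\|Az^y-bt^y\|\le2^c\|r(\omega)\|,$$
where the second inequality comes from expanding $p_y$ into monomials. Summing over $Y$ proves the case $\tau=0$.

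For general $\tau$, consider the system (4), (5), together with the equations saying that the unknown agrees with $\omega$ on the blocks of norm at most $\tau$. This system is solvable, and its right-hand side has norm at most $\tau$. By Cramer's rule and Hadamard's inequality it has a solution $\omega_0$ with $\|\omega_0\|\le K_0\tau$. Here $K_0$ is an explicit integer of polynomial length that does not depend on the choice of blocks. Applying the first case to $\omega-\omega_0$ proves the lemma with
$$K=K_0\Big(1+c2^c\big(\textstyle\sum|A_{ji}|+\sum|b_j|\big)\Big). \qquad\square$$

**THEOREM 12.** For all fixed $0<\varepsilon<1/4$ and $L\ge1$, *Sparse Fit* reduces to *Noisy Neuron*.

*Proof:* Instances of bounded size can be solved directly, so let $N$ be large. We make two independent random choices. Both use standard explicit sample spaces of polynomial size, which the reduction enumerates.

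First choose a set $F$ of blocks, including them pairwise independently with a common probability $\pi\in[\delta/(2q),\,\delta/q]$. Let $u_F(\omega)$ be the vector consisting of $8c2^c\,r(\omega)$, the blocks in $F$ multiplied by $16K$, and zeros in place of the other blocks.

Second, fix integers $h,Q$ with $(13/16)^h+1/Q\le\delta$, and put $\gamma=\sum_{j=1}^ha_j\zeta_j$. The $a_j$ are uniform in $\{1,\dots,Q\}$, each vector $\zeta_j$ has four-wise independent uniform entries $\pm1$, and these $2h$ choices are independent. For every fixed vector $u$ and reals $t,\theta$,
$$\|u\|>4|t|\quad\Longrightarrow\quad \Pr\big(|\gamma\cdot u+\theta|\le|t|\big)\le\delta. \tag{8}$$
Indeed, the Paley-Zygmund inequality gives $|\zeta_j\cdot u|\ge\|u\|_2/2>2|t|$ with probability at least $3/16$. If this holds for some $j$, then after fixing all other choices, at most one value of $a_j$ produces the event in (8).

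Choose a rational basis of $\Omega$. We regard weight vectors as points $\omega\in\Omega$, and stimuli as linear forms on $\Omega$. For each sample point put $X(\omega)=\gamma\cdot u_F(\omega)$, and include in the task the pair of items
$$(X+t,\ 1),\qquad(X-t,\ 0).$$

For a Yes instance, take the intended solution as the weight vector, with bias 0. With probability at least $1-\pi q\ge1-\delta$, the set $F$ misses its nonzero blocks. In that case $|X|\le N^{O(1)}N^{-\log N}<1=t$, and both items are correct.

For a No instance, take any neuron $(\omega,\theta)$. It gives different outputs on the two stimuli of a pair only if $t\ne0$ and $|X+\theta|\le|t|$. We claim that this has probability at most $2\delta$. Assume $t\ne0$.

If $8c2^c\|r(\omega)\|>4|t|$, the claim follows from (8). Otherwise apply Lemma 11 with $\tau=|t|/(4K)$. Its conclusion would give $|t|\le\frac34|t|$, so more than $cq/2$ blocks have norm above $\tau$. By Chebyshev's inequality, $F$ misses all of them with probability at most $2/(\pi cq)\le\delta$. When it contains one, $\|u_F(\omega)\|>4|t|$ and (8) applies. This proves the claim.

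Consequently, any $L$ neurons separate at most a fraction $2L\delta$ of the pairs. On every other pair, a function of their outputs gets exactly one item right. Its accuracy is at most $1/2+L\delta\le1/2+\varepsilon$. □

**THEOREM 13.** In the real number model, the following problems are equivalent under polynomial-time Turing reductions, and are complete for $DNP_{\det}$ in this sense:

(a) loading problem 1 for threshold nets, with fixed weights allowed;

(b) loading problem 2 for the same nets;

(c) *3-Node*;

(d) *Noisy Neuron*, for any fixed $0<\varepsilon<1/4$ and $L\ge1$;

(e) *LinSAT*.

*Proof:* Problems (a)–(d) reduce to (e) by Lemma 1. Problem (e) reduces to (c) and (d) by Theorems 7, 9 and 12. Problem (c) is a special case of (a), and (b) answers (a). Completeness follows from Theorem 3. □

## 4 Conclusions

The middle level of Zhang's classification now has an exact description. With arbitrary real stimuli, two hidden units already carry the full difficulty of threshold nets. More units, more layers, fixed weights and the demand to exhibit the weights add only polynomial cost. Zhang also suggested that approximation should be allowed. When errors are counted by items, this does not help: reaching 51% accuracy with one neuron, on tasks where 99% is possible, is as hard as loading every threshold net exactly.

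Our reduction is adaptive, and we do not know whether it can be made many-one. It also uses repeated squaring, so the polynomial bound concerns arithmetic operations and not the bit length of intermediate numbers.

We have not shown that these problems are strictly harder than real *TSP*, nor that $DNP_{\det}$ is all of digital *NP*. By Theorem 13 and [9], Zhang's reduction from *TSP* can be reversed exactly when *Noisy Neuron* can be solved in polynomial time with a Boolean *NP* oracle. This remains open.
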